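# Prox-DBRO-GB: Linear Convergence to an Optimal Limit Set in Byzantine-Resilient Decentralized Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-penalized decentralized algorithms tolerate Byzantine agents without identifying them. However, their linear convergence is known only up to an error ball, inside which the agents may disagree and keep moving. For *Prox-DBRO-VR* of Hu et al., this ball has positive radius even without an attack. This paper replaces the ball by an exact description of the limit. We propose *Prox-DBRO-GB*, which gives every edge a geometrically decreasing budget. Its iterates converge linearly under any attack by any number of agents. Under an explicit resilience condition, all reliable agents converge to the same point, and this point minimizes the true composite objective plus a bounded linear term. Conversely, every algorithm that is exact without attacks can be driven to each such point. The limit set is therefore optimal on every instance satisfying the condition, up to a factor arbitrarily close to one in the penalty. This yields a sharp criterion for exact convergence under attack. We also determine the sharp error floor of the unmodified *Prox-DBRO-VR* for any number of Byzantine agents.

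## I. Introduction

### A. Literature Review

Ben-Ameur et al. [2] obtained resilience by replacing the consensus constraint with a total-variation penalty. This mechanism was carried over to federated learning [3], decentralized stochastic optimization [4], and variance-reduced (VR) methods [5]. Hu et al. [1] extended it to composite objectives. Their Theorem 2 shows that *Prox-DBRO-VR*, with step-size $\alpha$ and penalty $\phi$, approaches the total mean-square error level

$$\frac{16n\phi^2}{\gamma^2}\sum_i b_i^2+\frac{16\alpha n\phi^2}{\gamma}\sum_i\left(2|\mathcal R_i|^2+b_i^2\right),\qquad \gamma=\frac{\mu L}{\mu+L},\tag{1}$$

at a linear rate. Here $n$ is the dimension, and agent $i$ has $|\mathcal R_i|$ reliable and $b_i$ Byzantine neighbors. A recent extension to time-varying networks [6] retains an error proportional to $\sum_i b_i^2$.

Robust gossip [7], [8], filtering [9], and clipped gradient tracking [10] also give convergence to a neighborhood. With a trusted server, worst-case errors are known up to constants [11], [12], and acceleration has been studied in [12], [13]. Exact convergence has been obtained from redundancy [14] or from statistical identification of the attackers [15].

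Three earlier results describe limits rather than errors. Su and Vaidya [16] reach minimizers of convex combinations of scalar costs. Farhadkhani et al. [17] relate gradient attacks to data poisoning in server-based personalized learning. The closest is [2, Theorem 4], which computes the limit for scalar averaging when all attackers send one constant value to all reliable agents.

### B. Motivations

The bound (1) gives neither convergence of the iterates nor agreement. It also ignores the nonsmooth term, so it cannot tell whether an attack destroys sparsity or moves a constrained solution at all.

Some damage is unavoidable, because an attacker can follow the protocol with a false cost. We ask whether arbitrary time-varying attacks can be confined to exactly this damage, at a linear rate.

### C. Contributions

1. Under condition (8) below, all reliable agents running *Prox-DBRO-GB* converge linearly to one point of an explicit set $\mathcal X_\phi$ (Theorem 1). Without attackers, this point is the optimum.
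2. No algorithm that is exact without attacks can exclude any point of $\mathcal X_\phi$. The curvature term in (8) is necessary up to a constant (Theorem 2).
3. We characterize exact convergence under attack and give a condition that preserves sparsity (Corollary 1). A VR implementation is analyzed in Corollary 2.
4. Without condition (8), we improve the step-size range, rate, and error floor of [1, Theorem 2] for the algorithms of [1] themselves. The new floor is attained as the step-size tends to zero (Theorem 3).

### D. Organization

Section II states the problem, and Section III develops the algorithm. Section IV presents the results, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Basic Notation

Fix $a\in[1,\infty]$ and put $\nu=n^{|1/a-1/2|}$. The penalty norm $\|\cdot\|$ is $\|\cdot\|_a$ if $a\le2$ and $\nu\|\cdot\|_a$ otherwise. The latter scaling only rescales $\phi$. With dual norm $\|\cdot\|_*$,

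$$\|x\|_2\le\|x\|\le\nu\|x\|_2,\qquad \|u\|_*\le\|u\|_2\le\nu\|u\|_*.$$

Let $\operatorname{sg}$ be an odd selection of subgradients of $\|\cdot\|$, so that $\langle\operatorname{sg}(x),x\rangle=\|x\|$ and $\|\operatorname{sg}(x)\|_*\le1$. Distances are Euclidean, and
$$\operatorname{prox}_{\alpha,g}(v)=\arg\min_x\{g(x)+\|x-v\|_2^2/(2\alpha)\}.$$
For a stacked vector $c=(c_i)$ indexed by the reliable agents, $\bar c$ is the average block and $Jc=(c_i-\bar c)_i$.

### B. Problem Statement

A connected undirected network $\mathcal G$ has $m$ agents, with degrees $d_i\le d$. They are divided into a reliable set $\mathcal R$ of size $N\ge2$ and a Byzantine set $\mathcal B$. A reliable agent $i$ has neighbor set $\mathcal N_i$, consisting of its reliable neighbors $\mathcal R_i$ and $b_i$ Byzantine agents. Let $\bar b$ and $b_{\max}$ be the average and maximum of the $b_i$.

Byzantine agents know all costs and the entire history. They may collude and send different arbitrary vectors to different neighbors. The reliable agents seek

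$$x^*=\arg\min_x\Phi(x),\qquad \Phi=f+g,\qquad f=\frac1N\sum_{i\in\mathcal R}f_i,\qquad f_i=\frac1{q_i}\sum_{l=1}^{q_i}f_i^l.$$

**Assumption 1 (Convexity and smoothness).** Each $f_i^l$ is convex and $L$-smooth, and each $f_i$ is $\mu$-strongly convex. The function $g$ is closed, proper, and convex.

**Assumption 2 (Network connectivity).** The subgraph $(\mathcal R,\mathcal E_{\mathcal R})$ induced by the reliable agents is connected.

These are the assumptions used in the proofs of [1]. Put $\kappa=L/\mu$ and $q=\max_iq_i$. Let $\delta\le L$ be a common Euclidean Lipschitz constant of the differences $\nabla f_i-\nabla f_j$. The value $\delta=L$ is always valid, since $x\mapsto\nabla f_i(x)-Lx/2$ is $L/2$-Lipschitz.

### C. Resilient Consensus Problem Setup

Let $\operatorname{TV}(x)=\sum_{\{i,j\}\in\mathcal E_{\mathcal R}}\|x_i-x_j\|$. The penalized objective of [1] is
$$P=F+G+\phi\operatorname{TV},\qquad F(x)=\sum_if_i(x_i),\qquad G(x)=\sum_ig(x_i).$$
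Following [2], define

$$[c]=\sup\{\langle Jc,x\rangle:\operatorname{TV}(x)\le1\},\qquad H(y)=(\nabla f_i(y))_{i\in\mathcal R},\qquad \phi_*=[H(x^*)].$$

The point $\mathbf x^*=\mathbf 1\otimes x^*$ minimizes $P$ whenever $\phi\ge\phi_*$. Indeed, in that case $-JH(x^*)\in\phi\,\partial\operatorname{TV}(\mathbf x^*)$, while $-\nabla f(x^*)\in\partial g(x^*)$.

By Assumption 2, there is $h>0$ such that

$$\operatorname{TV}(x)\ge\frac hN\sum_{i<j}\|x_i-x_j\|\quad\text{for all }x.\tag{2}$$

**Remark 1.** On a complete graph, $h=N$. For $a\le2$, one may take the minimum of $N\operatorname{cut}(S)/(|S|(N-|S|))$ over nonempty proper subsets of $\mathcal R$, which is at least the algebraic connectivity. This follows by integrating over level sets and embedding $\ell_a$ isometrically in $L_1$.

Finally, define the tilted minimizers and the limit set

$$x(u)=\arg\min_x\{\Phi(x)-\langle u,x\rangle\},\qquad \mathcal X_\phi=\{x(u):\|u\|_*\le\phi\bar b\}.\tag{3}$$

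By strong convexity, $x(\cdot)$ is $1/\mu$-Lipschitz.

## III. Algorithm Development

### A. Connection to Existing Work

*Prox-DBRO-VR* performs the update

$$x_{i,k+1}=\operatorname{prox}_{\alpha,g}\Big(x_{i,k}-\alpha r_{i,k}-\alpha\phi\sum_{j\in\mathcal N_i}\operatorname{sg}(x_{i,k}-x_{ij,k})\Big),\tag{4}$$

where $x_{ij,k}$ is the message from $j$ and $r_{i,k}$ is a SAGA or LSVRG estimate. Every neighbor can reverse a force of size $\phi$ at every iteration. Summable step-sizes would stop the resulting motion, but could also stop the optimization prematurely.

We keep the step-size constant and make the permitted *changes* of the forces summable. The difficulty is to show that the reliable edges, which obey the same limits as the attackers, can still maintain agreement.

The inner loop below is a discrete form of sign-based average tracking [18], and its analysis uses the boundedness argument familiar from herding [19]. The outer loop is an inexact accelerated proximal-gradient method [20]. A constant leak was used in [10] to bound accumulated attacks. Here both the leak and the budget vanish geometrically.

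### B. A General Algorithmic Framework

Choose $\phi>0$, a slack $s\in(0,1/2]$, and a common starting point $x_0$ with $\Phi(x_0)-\Phi(x^*)\le\mu R_0^2/2$. Put $\tau=\kappa^{-1/2}$ and $\lambda=1-s\tau/4$. Choose $\varepsilon$, $\beta_0$, and an integer $T$ with

$$0<\varepsilon\le\frac{s\tau h}{1000},\qquad \beta_0\ge\max\Big\{\phi,\frac{100LR_0}{sh}\Big\},\qquad T\ge\frac{16\nu^2d^2m}{sh\varepsilon}.\tag{5}$$

A lower bound on $h$ and upper bounds on $R_0,d,m$ suffice for these choices. The budgets and caps ($k\ge-1$) and the leaks ($k\ge0$) are

$$\beta_k=\beta_0\lambda^k,\qquad \phi_k=\max\{\phi,\beta_k/\tau\},\qquad \theta_k=1-\frac{\phi_k-\beta_k}{\phi_{k-1}}.\tag{6}$$

**Algorithm 1: *Prox-DBRO-GB*.** Initialize $x_{i,0}=y_{i,0}=x_0$ and $w_{i,-1}=0$. For $k=0,1,\dots$, each reliable agent performs these steps.

1. **Evaluate** a gradient estimate satisfying
$$\|r_{i,k}-\nabla f_i(y_{i,k})\|_2\le\varepsilon\beta_k.\tag{7}$$
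2. **Form** $p_{i,k}=Ly_{i,k}-r_{i,k}$ and $c_{i,k}=p_{i,k}+(1-\theta_k)w_{i,k-1}$.
3. **Average.** Set $\zeta_i^0=0$. For $t=0,\dots,T-1$, send $\zeta_i^t$, receive $\zeta_{ij}^t$ from each neighbor $j$, and set
$$\zeta_i^{t+1}=\zeta_i^t+c_{i,k}-\beta_k\sum_{j\in\mathcal N_i}\operatorname{sg}(\zeta_i^t-\zeta_{ij}^t).$$
4. **Store** $v_{i,k}=\zeta_i^T/T$ and $w_{i,k}=v_{i,k}-p_{i,k}$.
5. **Update**
$$x_{i,k+1}=\operatorname{prox}_{1/L,g}(v_{i,k}/L),\qquad y_{i,k+1}=x_{i,k+1}+\tfrac{1-\tau}{1+\tau}(x_{i,k+1}-x_{i,k}).$$

### C. A Variance-Reduced Implementation

Exact gradients satisfy (7). Alternatively, one can use the following safeguarded SARAH estimator [21].

Fix a failure probability $\eta\in(0,1)$ and take $\varepsilon=s\tau h/1000$. Agent $i$ uses epochs of $M_i=\lceil\min\{\sqrt\kappa,\sqrt{q_i/\kappa}\}\rceil$ iterations and computes an exact gradient at the start of each. At the other iterations of epoch $j\ge1$, it adds to $r_{i,k-1}$ the average of $\nabla f_i^l(y_{i,k})-\nabla f_i^l(y_{i,k-1})$ over

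$$Q_{ij}=\lceil11M_i(h/\varepsilon)^2\ln(4mj^2/\eta)\rceil$$

independent uniform indices $l$. If $L\|y_{i,k}-y_{i,k-1}\|_2>h\beta_k$, it averages over all $q_i$ indices instead.

## IV. Convergence Analysis

### A. Auxiliary Results

**Lemma 1 (Network inequalities).** We have $h\le2d$ and

$$[c]\le\frac1h\max_{i,j}\|c_i-c_j\|_*,\qquad \sum_i\|x_i-\bar x\|\le\frac2h\operatorname{TV}(x),\qquad \|c_i-\bar c\|_*\le|\mathcal R_i|\,[c].$$

*Proof.* The first two displayed bounds follow from (2), using
$$\langle Jc,x\rangle=\frac1N\sum_{i<j}\langle c_i-c_j,x_i-x_j\rangle,\qquad \|x_i-\bar x\|\le\frac1N\sum_j\|x_i-x_j\|.$$
The other two claims follow by testing (2) and the definition of $[c]$ on vectors supported at one agent. ∎

**Lemma 2 (Budgeted averaging).** Under every attack, Step 3 with input $c$ and budget $\beta$ yields $v=\zeta^T/T$ with
$$\|v_i-c_i\|_*\le d_i\beta,\qquad \|\bar v-\bar c\|_*\le\bar b\beta.$$
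If $[c]\le\beta(1-2b_{\max}/h-s/3)$, then also $\|Jv\|_2\le\varepsilon\beta$.

*Proof.* See Appendix A.

**Lemma 3 (Tracking a moving tilt).** Starting from $y_0=x_0$, let

$$x_{k+1}=\operatorname{prox}_{1/L,g}\Big(y_k-\frac{\nabla f(y_k)-u_k+\xi_k}{L}\Big),\qquad y_{k+1}=x_{k+1}+\tfrac{1-\tau}{1+\tau}(x_{k+1}-x_k).$$

Suppose that $u_{-1}=0$, and that $\|u_k-u_{k-1}\|_2\le D\lambda^k$ and $\|\xi_k\|_2\le\Xi\lambda^k$ for $0\le k<K$. Put
$$A=2R_0+\frac{6D}{\tau\mu}+\frac{8\Xi}{\mu}.$$
For $1\le k\le K$, both $x_k$ and $y_k$ are within $A\lambda^k$ of $x(u_{k-1})$, and $\|y_k-y_{k-1}\|_2\le\frac72\tau A\lambda^k$.

*Proof.* See Appendix B.

### B. Main Results

**Theorem 1 (Linear convergence to a common limit).** Suppose that Assumptions 1–2 and (5)–(7) hold. Under every attack, Algorithm 1 has the following properties.

(a) For any number of Byzantine agents, each sequence $x_{i,k}$ converges at rate $O(\lambda^k)$ to a point within $\nu(d_i\phi+|\mathcal R_i|\phi_*)/\mu$ of $x^*$.

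(b) Suppose in addition that

$$\frac{\phi_*}{\phi}+\frac{2b_{\max}}h+\frac{70\,\nu\delta\bar b}{\mu h}\le1-s.\tag{8}$$

Then there is a single point $x_\infty\in\mathcal X_\phi$ such that, for all $k\ge1$,

$$\max_{i\in\mathcal R}\|x_{i,k}-x_\infty\|_2\le C\Big(1-\frac{s}{4\sqrt\kappa}\Big)^k,\qquad C=\frac{\beta_0}{\mu}\Big(h+\frac{16\nu\bar b\sqrt\kappa}{s}\Big).\tag{9}$$

In particular, if $\mathcal B=\emptyset$ and $\phi_*\le(1-s)\phi$, then $x_\infty=x^*$.

*Proof.* See Appendix C.

Call an algorithm on $\mathcal G$ *$(\phi,R)$-exact* if, when all $m$ agents are reliable, their iterates converge in probability to the optimum on every instance satisfying Assumption 1, $\phi_*\le\phi$, and $\Phi(x_0)-\min\Phi\le\mu R^2/2$. No restriction is placed on its computation or messages.

**Theorem 2 (Optimality of the limit set).**

(a) Consider any instance satisfying Assumptions 1–2 and (8), and any $(\phi,R_0+\nu\phi\bar b/\mu)$-exact algorithm. For every $\hat x\in\mathcal X_\phi$, the Byzantine agents can make all reliable iterates converge in probability to $\hat x$ by following the protocol with fixed false costs.

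(b) Consider a complete graph with $N$ reliable and $b<N$ Byzantine agents, where $(L-\mu)b/(\mu N)>1$. For every algorithm and every $\phi>0$, there is a scalar instance with $\phi_*\le\phi/2$ and $\delta=L-\mu$, together with an attack, for which some reliable agent does not approach $\mathcal X_\phi$ in probability.

*Proof.* See Appendix D.

**Remark 2.** Run Algorithm 1 with exact gradients, penalty $\phi/(1-s)$, and parameters satisfying (5) for both $\mathcal G$ and its reliable subgraph, with the enlarged radius of part (a). It is then exact in the sense of part (a), and all its limits lie in $\mathcal X_{\phi/(1-s)}$. Since $s$ may be arbitrarily small, the two theorems match as sets, whatever error measure is used. Part (b) shows that the constant 70 in (8) cannot be replaced by any number below $1/2$.

**Corollary 1 (Exactness and sparsity under attack).** In the setting of Theorem 1(b):

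(i) $\|x_\infty-x^*\|_2\le\mu^{-1}\max_{\|u\|_*\le\phi\bar b}\operatorname{dist}(u,\partial\Phi(x^*))\le\nu\phi\bar b/\mu$.

(ii) If $\partial\Phi(x^*)$ contains the ball $\{\|u\|_*\le\phi\bar b\}$, then $x_\infty=x^*$ under every attack. Otherwise, no algorithm covered by Theorem 2(a) converges to $x^*$ under every attack.

(iii) Let $a=1$ and $g=\varrho\|\cdot\|_1$. Let $\mathcal S$ be the support of $x^*$ and $\rho=\min_{l\notin\mathcal S}(\varrho-|\nabla_lf(x^*)|)$. If $\phi\bar b\le\rho$, then $\|x_\infty-x^*\|_2\le\sqrt{|\mathcal S|}\,\phi\bar b/\mu$. If $(1+\kappa\sqrt{|\mathcal S|})\phi\bar b<\rho$, then $x_\infty$ vanishes outside $\mathcal S$.

*Proof.* We have $x(u)=x^*$ exactly when $u\in\partial\Phi(x^*)$. With the Lipschitz property of $x(\cdot)$ and Theorem 2(a), this gives (i) and (ii).

In (iii), $\partial\Phi(x^*)$ contains every vector that vanishes on $\mathcal S$ and has maximum norm at most $\rho$. Thus (i) gives the distance bound. Writing $x_\infty=x(u)$, the second condition then gives $|u_l-\nabla_lf(x_\infty)|<\varrho$ for $l\notin\mathcal S$, which forces that coordinate to be zero. ∎

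**Remark 3.** Sharp minima are known to absorb bounded gradient errors in centralized optimization [22]. Part (ii) identifies the threshold for Byzantine networks.

For example, take a complete graph, the constraint $x\ge0$, and $f_i(x)=\mu x^2/2+a_ix$, where $|a_i|\le1$ and $\bar a>0$. Then $\delta=0$ and $\phi_*\le2/N$. With $\phi=4/N$ and $s=1/4$, convergence is exact and linear against $N\min\{1/8,\bar a/4\}$ attackers. Agents with $a_i<0$ would find a different solution on their own.

**Corollary 2 (Variance reduction).** With the estimator of Section III-C, (7) holds for all $i,k$ with probability at least $1-\eta$, and hence so does Theorem 1. Suppose that (8) holds with $\delta=L$ and that $s$ is fixed. On the same event, accuracy $\epsilon\le C/2$ in (9) takes $K=O(\sqrt\kappa\ln(C/\epsilon))$ iterations and

$$O\Big(\big(q+\kappa\sqrt q\,\ln(mK/\eta)\big)\ln(C/\epsilon)\Big)$$

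component gradients per agent.

*Proof.* See Appendix E.

**Remark 4.** Since $2\kappa\sqrt q\le q+\kappa^2$, this count is, up to logarithms, no larger than that given in [1] for reaching (1). The price is communication: for fixed $s$, each iteration uses $T=O(\nu^2m(d/h)^2\sqrt\kappa)$ rounds. We have not optimized the numerical constants.

We finally return to the unmodified update (4), with no restriction on the Byzantine agents. As in [1], the LSVRG refresh probabilities are at least $1/q$. Define

$$\mathcal U=\{u:\|u_i\|_*\le\phi b_i\text{ for all }i\},\qquad \Delta=\max_{u\in\mathcal U}\operatorname{dist}(u,\partial P(\mathbf x^*)),$$

and put $\Gamma=\Delta+2\nu\phi(\sum_i|\mathcal R_i|^2)^{1/2}$.

**Theorem 3 (Sharp error floor of *Prox-DBRO-VR*).** Suppose that Assumptions 1–2 hold, $\phi>0$, and $0<\omega:=\alpha(48L+\mu q)\le1$. Both the SAGA and LSVRG versions of (4) satisfy

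$$\mathbb E\|x_k-\mathbf x^*\|_2^2\le\Big(1-\frac{\alpha\mu}2\Big)^kU_0+\frac{\Delta^2+2\alpha\mu\Gamma^2}{\mu^2(1-\omega/2)},\tag{10}$$

where $U_0$ is the initial Lyapunov value defined in Appendix F.

If every $f_i$ has Hessian $\mu I$ and $g(x^*+\cdot)-g(x^*)$ is positively homogeneous, then some attack gives
$$\lim_{\alpha\to0}\limsup_{k\to\infty}\mathbb E\|x_k-\mathbf x^*\|_2^2=\Delta^2/\mu^2.$$

*Proof.* See Appendix F.

**Remark 5.** This step-size range contains that of [1, Theorem 2], and the best rate improves from order $1/(\kappa^2+q)$ to order $1/(\kappa+q)$. When $\mathbf x^*$ minimizes $P$, as required there, $\Delta^2\le\nu^2\phi^2\sum_ib_i^2$. The floor in (10) is then smaller than (1). Unlike the first term of (1), $\Delta$ can vanish in the presence of attackers.

## V. Conclusion

Geometrically decreasing edge budgets force the effect of every attack to settle. Under (8), the outcome is one that the attackers could have obtained by using false costs, and no exact algorithm can exclude any of these outcomes. Outside (8), we have proved convergence with a bounded error and a sharp floor for the original method, but have not characterized the optimal limit set. That question, and reducing the communication in Step 3, remain open.

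## Appendix

### A. Proof of Lemma 2

Let $\sigma_i^t$ be the sum of subgradients in Step 3. Then $v=c-\frac\beta T\sum_t\sigma^t$ and $\|\sigma_i^t\|_*\le d_i$. Contributions of reliable edges cancel in the average, so $\|\bar\sigma^t\|_*\le\bar b$. This proves the first two bounds.

Put $S_t=J\zeta^t$, so that $S_{t+1}=S_t+J(c-\beta\sigma^t)$. By Lemma 1,

$$\langle S_t,\sigma^t\rangle\ge\operatorname{TV}(S_t)-\sum_ib_i\|S_{t,i}\|\ge(1-2b_{\max}/h)\operatorname{TV}(S_t).$$

The hypothesis on $[c]$ therefore gives

$$\langle S_t,J(c-\beta\sigma^t)\rangle\le-\frac{s\beta}3\operatorname{TV}(S_t)\le-\frac{s\beta h}6\|S_t\|_2.$$

Since $[c]\le\beta$, Lemma 1 also gives $\|J(c-\beta\sigma^t)\|_2\le B:=2\nu d\beta\sqrt N$. Hence

$$\|S_{t+1}\|_2^2\le\|S_t\|_2^2-\frac{s\beta h}3\|S_t\|_2+B^2.$$

The norm does not increase when it is at least $3B^2/(s\beta h)$, and it never increases by more than $B$. As $S_0=0$ and $s\beta h\le B$,

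$$\|S_T\|_2\le\frac{4B^2}{s\beta h}=\frac{16\nu^2d^2N\beta}{sh}\le T\varepsilon\beta.\qquad∎$$

### B. Proof of Lemma 3

Write $\Phi_u=\Phi-\langle u,\cdot\rangle$. Set $z_0=x_0$ and $z_k=x_{k-1}+(x_k-x_{k-1})/\tau$, so that $y_k=(x_k+\tau z_k)/(1+\tau)$. Define $W_k(u)\ge0$ by

$$W_k(u)^2=\frac2\mu\big(\Phi_u(x_k)-\min\Phi_u\big)+\|z_k-x(u)\|_2^2.$$

Strong convexity gives $\|x_k-x(u)\|_2^2+\|z_k-x(u)\|_2^2\le W_k(u)^2$.

**Part I: One iteration.** Let $u=u_k$. Optimality of the proximal step, smoothness, and strong convexity give, for every $x$,

$$\Phi_u(x_{k+1})\le\Phi_u(x)+\frac{L-\mu}2\|x-y_k\|_2^2-\frac L2\|x-x_{k+1}\|_2^2+\langle\xi_k,x-x_{k+1}\rangle.$$

Take $x=(1-\tau)x_k+\tau x(u)$. Then

$$x-x_{k+1}=\tau(x(u)-z_{k+1}),\qquad x-y_k=-\tau\,\frac{\tau(x_k-x(u))+(z_k-x(u))}{1+\tau}.$$

Using $L\tau^2=\mu$ and convexity of the squared norm,

$$\frac{L-\mu}2\|x-y_k\|_2^2\le\frac{\mu(1-\tau)}2\big(\tau\|x_k-x(u)\|_2^2+\|z_k-x(u)\|_2^2\big).$$

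Strong convexity also gives

$$\Phi_u(x)\le(1-\tau)\Phi_u(x_k)+\tau\min\Phi_u-\frac{\mu\tau(1-\tau)}2\|x_k-x(u)\|_2^2.$$

Combining these relations yields $W_{k+1}(u)^2\le(1-\tau)W_k(u)^2+\frac{2\tau}\mu\|\xi_k\|_2W_{k+1}(u)$. Consequently,

$$W_{k+1}(u_k)\le(1-\tau/2)W_k(u_k)+2\tau\|\xi_k\|_2/\mu.\tag{11}$$

**Part II: Changing the tilt.** Suppose that $\Phi_u(x)-\min\Phi_u=\mu e^2/2$ with $e\ge0$. Then $\|x-x(u)\|_2\le e$. For any $x'$, writing $t=\|x'-x(u)\|_2$,

$$\Phi_{u'}(x)-\Phi_{u'}(x')\le\frac\mu2(e^2-t^2)+\|u'-u\|_2(t+e)\le\frac\mu2\Big(e+\frac{\|u'-u\|_2}\mu\Big)^2.\tag{12}$$

Since $x(\cdot)$ is $1/\mu$-Lipschitz, it follows that

$$W_k(u')\le W_k(u)+\sqrt2\,\|u'-u\|_2/\mu.\tag{13}$$

**Part III: Induction.** By (13), $W_0(u_0)\le\sqrt2(R_0+D/\mu)\le A$. If $W_k(u_k)\le A\lambda^k$, then (11) and the inequality $\tau A/4\ge(\sqrt2D+2\tau\Xi)/\mu$ give

$$W_{k+1}(u_k)+\sqrt2D\lambda^{k+1}/\mu\le(1-\tau/4)A\lambda^k\le A\lambda^{k+1}.$$

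Together with (13), this proves $W_k(u_k)\le A\lambda^k$ for $k<K$ and $W_k(u_{k-1})\le A\lambda^k$ for $1\le k\le K$. The distance claims follow because $y_k$ is a convex combination of $x_k$ and $z_k$.

Finally, $y_k-y_{k-1}=\frac\tau{1+\tau}(2z_k-x_{k-1}-z_{k-1})$. Centering at $x(u_{k-1})$ and using $(1+\tau)\lambda\ge1$ gives

$$\|y_k-y_{k-1}\|_2\le\frac\tau{1+\tau}\big(2A\lambda^k+\sqrt2A\lambda^{k-1}\big)\le\tfrac72\tau A\lambda^k.\qquad∎$$

### C. Proof of Theorem 1

**Part I: The forces converge.** We have $\lambda\ge7/8$ and
$$0\le\phi_{k-1}-\phi_k\le(\beta_{k-1}-\beta_k)/\tau\le s\beta_k/3.$$
Since $\theta_k\phi_{k-1}=\beta_k+\phi_{k-1}-\phi_k$ and $\phi_k\ge\beta_k$,

$$0<\theta_k\le\min\{1,\tfrac76\tau\},\qquad \theta_k\phi_{k-1}\le(1+s/3)\beta_k\le\tfrac76\beta_k.\tag{14}$$

The algorithm gives $w_k=(1-\theta_k)w_{k-1}+(v_k-c_k)$. Lemma 2 and the identity $(1-\theta_k)\phi_{k-1}+\beta_k=\phi_k$ yield, by induction,

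$$\|\bar w_k\|_*\le\bar b\phi_k,\qquad \|\bar w_k-\bar w_{k-1}\|_*\le\tfrac{13}6\bar b\beta_k.\tag{15}$$

The same bounds hold for $w_{i,k}$ with $d_i$ in place of $\bar b$. These sequences therefore converge at rate $O(\lambda^k)$, and their limits satisfy $\|\bar w_\infty\|_*\le\bar b\phi$ and $\|w_{i,\infty}\|_*\le d_i\phi$.

**Part II: Proof of (a).** Apply Lemma 3 to $f_i+g$, with its own initial gap, $u_k=w_{i,k}$, and $\xi_k=r_{i,k}-\nabla f_i(y_{i,k})$. Then $x_{i,k}$ converges at rate $O(\lambda^k)$ to a point at which $w_{i,\infty}$ is a subgradient of $f_i+g$.

At $x^*$, this function has the subgradient $\nabla f_i(x^*)-\nabla f(x^*)$. By Lemma 1, its dual norm is at most $|\mathcal R_i|\phi_*$. Strong convexity now gives (a).

**Part III: Agreement.** Assume (8). We show by induction that

$$[c_k]\le\beta_k(1-2b_{\max}/h-s/3).\tag{16}$$

By Lemma 2, this implies $\|Jv_k\|_2\le\varepsilon\beta_k$.

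Lemma 1 gives $[H(y)-H(y')]\le\delta\|y-y'\|_2/h$. Since $\|x_0-x^*\|_2\le R_0$,

$$[c_0]\le\phi_*+\frac{\delta R_0+2\varepsilon\beta_0}h\le\beta_0\Big(\frac{\phi_*}\phi+\frac s{100}+\frac s{500}\Big).$$

Thus (16) holds for $k=0$.

Let $k\ge1$ and assume (16) at all earlier iterations. Define virtual iterates by $\hat x_0=\hat y_0=x_0$ and

$$\hat x_{j+1}=\operatorname{prox}_{1/L,g}(\bar v_j/L),\qquad \hat y_{j+1}=\hat x_{j+1}+\tfrac{1-\tau}{1+\tau}(\hat x_{j+1}-\hat x_j).$$

Nonexpansiveness of the proximal map gives, for $j\le k$,

$$L\|x_{i,j}-\hat x_j\|_2\le\varepsilon\beta_{j-1},\qquad L\|y_{i,j}-\hat y_j\|_2\le(2\lambda^{-1}+\lambda^{-2})\varepsilon\beta_j\le4\varepsilon\beta_j.\tag{17}$$

The map $y\mapsto Ly-\nabla f_i(y)$ is $L$-Lipschitz. Hence, by (7),

$$\|p_{i,j}-L\hat y_j+\nabla f_i(\hat y_j)\|_2\le5\varepsilon\beta_j\qquad(j\le k).\tag{18}$$

Because $\bar v_j=\bar p_j+\bar w_j$, the virtual iterates satisfy Lemma 3 up to time $k$, with $u_j=\bar w_j$, $D=\frac{13}6\nu\bar b\beta_0$, and $\Xi=5\varepsilon\beta_0$. The constant in that lemma is

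$$A=2R_0+\frac{13\nu\bar b\beta_0}{\tau\mu}+\frac{40\varepsilon\beta_0}\mu.$$

By (15), $\|x(\bar w_{k-1})-x^*\|_2\le\nu\bar b\phi_{k-1}/\mu$. Lemma 3 and (14) then give

$$\theta_k\|\hat y_k-x^*\|_2+\|\hat y_k-\hat y_{k-1}\|_2\le5\tau A\lambda^k+\frac{7\nu\bar b\beta_k}{6\mu}.\tag{19}$$

Moreover, (5) and $\delta\le L$ imply

$$\frac{5\delta\tau A\lambda^k+24\varepsilon\beta_k}h\le\beta_k\Big(\frac{65\nu\delta\bar b}{\mu h}+\frac s{10}+\frac s5+\frac{24s}{1000}\Big)\le\beta_k\Big(\frac{65\nu\delta\bar b}{\mu h}+\frac s3\Big).\tag{20}$$

Now $c_k=p_k-(1-\theta_k)p_{k-1}+(1-\theta_k)v_{k-1}$. Up to a vector with identical blocks, which $[\cdot]$ ignores, this equals

$$-\theta_kH(\hat y_k)-(1-\theta_k)\big(H(\hat y_k)-H(\hat y_{k-1})\big)$$

plus an error. By (18) and the induction hypothesis, each block of the error has Euclidean norm at most $5\varepsilon\beta_k+6\varepsilon\beta_{k-1}\le12\varepsilon\beta_k$. Therefore

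$$[c_k]\le\theta_k\phi_*+\frac\delta h\big(\theta_k\|\hat y_k-x^*\|_2+\|\hat y_k-\hat y_{k-1}\|_2\big)+\frac{24\varepsilon\beta_k}h.$$

By (14) and $\phi_*\le\phi\le\phi_{k-1}$, we have $\theta_k\phi_*\le\beta_k(\phi_*/\phi+s/3)$. Substituting (19) and (20) gives

$$[c_k]\le\beta_k\Big(\frac{\phi_*}\phi+\frac{70\nu\delta\bar b}{\mu h}+\frac{2s}3\Big).$$

Condition (8) now implies (16), completing the induction.

**Part IV: The limit.** Put $x_\infty=x(\bar w_\infty)$, which lies in $\mathcal X_\phi$ by Part I. Summing the increments in (15), and using (17) and Lemma 3, gives

$$\|x_{i,k}-x_\infty\|_2\le\frac{\varepsilon\beta_{k-1}}L+A\lambda^k+\frac{26\nu\bar b\beta_k}{3s\tau\mu}.$$

Since $s\le1/2$, the terms containing $\bar b$ total at most $16\nu\bar b\beta_k/(s\tau\mu)$. By (5), the others total at most $h\beta_k/\mu$. This proves (9). ∎

### D. Proof of Theorem 2

Both parts use the standard indistinguishability argument; see [23] and [11].

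**(a)** If $\bar b=0$, connectivity of $\mathcal G$ gives $\mathcal B=\emptyset$, and the claim is immediate. Otherwise write $\hat x=x(u)$ with $u=\bar b\upsilon$ and $\|\upsilon\|_*\le\phi$. Give a Byzantine agent $j$ with $e_j$ reliable neighbors the cost

$$f_j=f-\langle u+e_j\upsilon,\cdot\rangle.$$

These costs satisfy Assumption 1. Since $\sum_je_j=N\bar b$, the average of all $m$ costs is $f-\langle u,\cdot\rangle$. The resulting instance on $\mathcal G$ has optimum $\hat x$. By (12), its initial gap is at most $\frac\mu2(R_0+\nu\phi\bar b/\mu)^2$.

Its centered gradients at $\hat x$ are $\nabla f_i(\hat x)-\nabla f(\hat x)+u$ on $\mathcal R$ and $-e_j\upsilon$ on $\mathcal B$. Their pairing with any stacked vector $x$ equals

$$\big\langle J\big(H(\hat x)-(b_i\upsilon)_i\big),x_{\mathcal R}\big\rangle+\sum_{i\in\mathcal R}\ \sum_{j\in\mathcal N_i\cap\mathcal B}\langle\upsilon,x_i-x_j\rangle.$$

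By Lemma 1 and (8),

$$\big[H(\hat x)-(b_i\upsilon)_i\big]\le\phi_*+\frac{\delta\nu\phi\bar b}{\mu h}+\frac{\phi b_{\max}}h\le\phi.$$

The pairing is therefore at most $\phi$ times the total variation of $x$ on $\mathcal G$. Thus the new instance has threshold at most $\phi$, and the algorithm converges to $\hat x$ on it. The Byzantine agents can reproduce this execution.

**(b)** Take $g=0$ and $t=\phi b/(2\mu)$. Partition the agents into sets $\mathcal C,\mathcal A^+,\mathcal A^-$ of sizes $N-b,b,b$. Give $\mathcal C$ the cost $\mu x^2/2$, and give $\mathcal A^\pm$ the cost

$$\frac L2(x\mp t)^2\mp\frac{N-b}b\,\mu tx.$$

Let every agent follow the protocol. This is a valid execution both for $\mathcal R=\mathcal C\cup\mathcal A^+$ and for $\mathcal R=\mathcal C\cup\mathcal A^-$. The respective optima are $t$ and $-t$.

In either case $h=N$ and $\bar b=b$. The reliable gradients at the optimum differ by at most $N\mu t/b$, so $\phi_*\le\phi/2$ by Lemma 1. The average cost has curvature $\mu+(L-\mu)b/N>2\mu$. Hence $\mathcal X_\phi$ is an interval centered at the optimum, of radius less than $\phi b/(2\mu)=t$.

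The two intervals are compact and disjoint, so an agent in $\mathcal C$ cannot approach both. ∎

### E. Proof of Corollary 2

We use [24, Theorem 3.5]. Suppose that a Hilbert-space martingale $Z_t$ starts at zero and has increments bounded in norm by constants whose squares sum to at most $V$. Then
$$\Pr\Big(\max_t\|Z_t\|_2\ge z\Big)\le2e^{-z^2/(2V)}.$$

Consider epoch $j$ of agent $i$, starting at iteration $k_0$. Reveal the samples one at a time. The estimation errors are values of a martingale with at most $M_iQ_{ij}$ increments. By the safeguard, each increment has norm at most $2h\beta_{k_0}/Q_{ij}$.

Throughout the epoch, $\beta_k\ge\frac78\beta_{k_0}$ because $M_i-1\le\sqrt\kappa$. Thus (7) fails in this epoch with probability at most

$$2\exp\Big(-\frac{49\varepsilon^2Q_{ij}}{512M_ih^2}\Big)\le\frac\eta{2mj^2}.$$

The sum over $i$ and $j$ is less than $\eta$.

On the complementary event, if (8) holds with $\delta=L$, then Lemma 3, (17), and (20) give

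$$L\|y_{i,k}-y_{i,k-1}\|_2\le\tfrac72L\tau A\lambda^k+9\varepsilon\beta_k\le h\beta_k.$$

The safeguard is therefore never triggered. Exact gradients cost at most $q_i(1+K/M_i)$ evaluations, where $q_i/M_i\le q/\sqrt\kappa+\sqrt{q\kappa}$. Sampling occurs only if $M_i\ge2$. In that case $M_i\le2\sqrt{q/\kappa}$, so $Q_{ij}=O(\sqrt{q\kappa}\ln(mK/\eta))$. Summing over the $K$ iterations required by (9) proves the claim. ∎

### F. Proof of Theorem 3

**Part I: Upper bound.** Let $\mathcal D_{i,k}$ be the Bregman divergence of $f_i$ at $x_{i,k}$ relative to $x^*$. Let $t_{i,k}$ be the average of the corresponding divergences of the $f_i^l$ at their stored points. Let $\pi_i\ge1/q$ equal $1/q_i$ for SAGA and the refresh probability for LSVRG.

Write $\mathbb E_k$ for expectation conditional on the history before iteration $k$. Both estimators are unbiased, and [1, Appendices A–B] gives

$$\mathbb E_kt_{i,k+1}=(1-\pi_i)t_{i,k}+\pi_i\mathcal D_{i,k},\qquad \mathbb E_k\|r_k-\nabla F(\mathbf x^*)\|_2^2\le4L\sum_i(t_{i,k}+\mathcal D_{i,k}).\tag{21}$$

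These standard relations do not use optimality of the reference point.

Split the sum of subgradients in (4) into its reliable and Byzantine parts, $\sigma_k^{\mathcal R}\in\partial\operatorname{TV}(x_k)$ and $\sigma_k^{\mathcal B}$. The new step is to choose the subgradients at $\mathbf x^*$ in response to the current attack. Since $-\phi\sigma_k^{\mathcal B}\in\mathcal U$, there are $g_k'\in\partial G(\mathbf x^*)$ and $\chi_k\in\partial\operatorname{TV}(\mathbf x^*)$ such that

$$e_k=\nabla F(\mathbf x^*)+g_k'+\phi\chi_k+\phi\sigma_k^{\mathcal B}\quad\text{satisfies}\quad\|e_k\|_2\le\Delta.$$

Put $o_k=x_k-\mathbf x^*$ and $e_k'=e_k+\phi(\sigma_k^{\mathcal R}-\chi_k)$. Then $\|e_k'\|_2\le\Gamma$, and monotonicity of $\partial\operatorname{TV}$ gives $\langle o_k,e_k'\rangle\ge-\Delta\|o_k\|_2$. Because $\mathbf x^*=\operatorname{prox}_{\alpha,G}(\mathbf x^*+\alpha g_k')$,

$$\|o_{k+1}\|_2\le\|o_k-\alpha(r_k-\nabla F(\mathbf x^*)+e_k')\|_2.$$

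Let $I_k=\langle o_k,\nabla F(x_k)-\nabla F(\mathbf x^*)\rangle$. It dominates both $\mu\|o_k\|_2^2$ and $\sum_i\mathcal D_{i,k}$. Squaring, and using (21) and $2\Delta\|o_k\|_2\le\mu\|o_k\|_2^2+\Delta^2/\mu$, gives

$$\mathbb E_k\|o_{k+1}\|_2^2\le(1+\alpha\mu)\|o_k\|_2^2-(2\alpha-8L\alpha^2)I_k+8L\alpha^2\sum_it_{i,k}+\frac{\alpha\Delta^2}\mu+2\alpha^2\Gamma^2.$$

Define $U_k=\|o_k\|_2^2+16L\alpha^2\sum_it_{i,k}/\pi_i$. By (21),

$$\mathbb E_kU_{k+1}\le\big(1-\alpha\mu(1-24L\alpha)\big)\|o_k\|_2^2+16L\alpha^2\sum_i\Big(1-\frac{\pi_i}2\Big)\frac{t_{i,k}}{\pi_i}+\frac{\alpha\Delta^2}\mu+2\alpha^2\Gamma^2.$$

Both contraction factors are at most $1-\alpha\mu(1-\omega/2)$. Indeed, $24L\alpha\le\omega/2$ and $\alpha\mu q(1-\omega/2)\le\omega(1-\omega/2)\le1/2$. Iterating proves (10).

**Part II: Sharpness.** Let $\mathcal K=\partial P(\mathbf x^*)$. Under the additional hypotheses,

$$P(\mathbf x^*+o)-P(\mathbf x^*)=\frac\mu2\|o\|_2^2+\sup_{v\in\mathcal K}\langle v,o\rangle.$$

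The minimizer of $P-\langle u,\cdot\rangle$ is therefore $\mathbf x^u=\mathbf x^*+(u-\operatorname{proj}_{\mathcal K}u)/\mu$.

The convex function $\operatorname{dist}(\cdot,\mathcal K)$ attains its maximum over $\mathcal U$ at an extreme point $u$. Write $u_i=\phi b_i\upsilon_i$, with $\upsilon_i$ extreme in the dual unit ball. That ball is strictly convex or a polytope, so $\upsilon_i$ is the unique subgradient of the norm at some vector $z_i$.

Let every Byzantine neighbor of $i$ send $x_{i,k}+z_i$. Then $-\phi\sigma_k^{\mathcal B}=u\in\partial P(\mathbf x^u)$ for all $k$. Part I now applies with reference point $\mathbf x^u$ and $e_k=0$, and gives
$$\limsup_k\mathbb E\|x_k-\mathbf x^u\|_2^2=O(\alpha).$$
Since $\|\mathbf x^u-\mathbf x^*\|_2=\Delta/\mu$, the claim follows. ∎
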